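\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\st}{\le_{\mathrm{st}}}

\title{Why Adaptively Collected Data Have Negative Joint Bias\\ and What It Means for Simultaneous Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Experiments that favor promising options tend to underestimate them. Nie, Tian, Taylor and Zou proved that each sample mean has nonpositive bias when the selection rule satisfies two conditions, \emph{Exploit} and \emph{IIO}, and they left the joint bias across arms as an open question. We show that the same two conditions imply multivariate stochastic dominance, for any number of arms and any horizon. For arbitrary distributions, random observations taken from the collected data, one per arm, are jointly dominated by independent fresh draws. For Gaussian arms, the vector of $z$-scores is dominated by a vector of independent standard normals. The number of underestimated arms is then stochastically at least $\mathrm{Binomial}(K,1/2)$, and one-sided combination tests designed for independent experiments keep their level. These conclusions fail under the weaker condition of optimistic sampling, which suffices for a single arm. The proof obtains the required coupling from a nonzero determinant.
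\end{abstract}

\section{INTRODUCTION}

An adaptive trial or an online experiment usually reports estimates for all of its options, or arms. Readers then combine them: they count the treatments that beat a benchmark, pool $p$-values, or estimate a quantity that involves several arms. The validity of these steps depends on the joint law of the estimates. The arms compete for one budget, so the data of each arm affect the sample sizes of the others, and the estimates are dependent.

\citet{nie} proved that every sample mean is negatively biased if the selection rule satisfies \emph{Exploit} and \emph{Independence of Irrelevant Options (IIO)}. Their simulations also show that many arms tend to be underestimated at once, and their Section~3 poses the analysis of this joint bias as an open problem.

\paragraph{Our contributions.}
We determine the direction of the joint bias under the hypotheses of their theorem. Theorem~\ref{thm:main} replaces $K$ inequalities between means by a stochastic ordering of $K$-tuples, with independent nonadaptive experiments as the upper bound. The bound is attained, and the original inequality is a special case. We derive a binomial bound that accounts for the simulations with Greedy and lil'~UCB, and finite-sample guarantees for simultaneous one-sided inference. We also show that without IIO the joint bound can fail by a factor exponential in $K$, even if every arm is exactly unbiased. The main proofs are in the Appendix.

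\paragraph{Related works.}
\citet{shin19} weakened Exploit and IIO to \emph{optimistic sampling}, which asks that the number of draws of an arm be nondecreasing in that arm's observations. They also treated adaptive stopping and choosing. \citet{shin20} extended the sign result from the mean to the empirical distribution of an arm, and to conditional biases. These are the closest results to ours, and they concern one arm at a time. Proposition~\ref{prop:counter} shows that optimistic sampling does not imply our conclusions.

\citet{shin21} bound the size of the bias. \citet{chenlu} prove a joint central limit theorem for counts and sample means under UCB, and \citet{wang} find the leading term of the bias of each sample mean and $z$-statistic under stable index rules. Our results hold at every horizon and need no stability. \citet{imbens} develop statistics that remain valid under adaptive sampling for testing whether any arm beats a benchmark. We show that Exploit and IIO make the classical combination tests valid for that problem.

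Several tools in the proof are classical: the derivation of choice weights from an independence axiom \citep{luce}, exponential clocks \citep{athreya}, running minima of bandit indices \citep{weber}, and the use of a nonzero determinant to certify a matching \citep{edmonds}.

\section{ADAPTIVE DATA COLLECTION HAS NEGATIVE JOINT BIAS}

\paragraph{Model of adaptive data collection.}
There are $K\ge2$ arms with laws $\nu_1,\dots,\nu_K$ on $\R$. We write $\mu_k$ for their means when these exist. Arm $k$ has a \emph{table} $X^{(k)}_1,\dots,X^{(k)}_T$ of i.i.d.\ draws from $\nu_k$, and the tables are independent. After $n$ draws, the \emph{history} of arm $k$ is $H^{(k)}_n=(X^{(k)}_1,\dots,X^{(k)}_n)$.

Every arm is first drawn $m\ge1$ times. In each later round, if the \emph{profile} of histories is $h=(h_1,\dots,h_K)$, arm $k$ is drawn with probability $p_k(h)$. The selection rule $p$ is measurable and is defined for histories of all lengths at least $m$ with entries in the supports of the $\nu_k$. After $T\ge Km$ rounds, arm $k$ has count $N_k$ and sample mean $\overline X_k$. Vectors of equal length are compared coordinatewise, and a \emph{chain} is a totally ordered set of vectors.

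\begin{definition}[Exploit]
Replacing $h_k$ by a history $h_k'\ge h_k$ of the same length does not decrease $p_k$.
\end{definition}

\begin{definition}[IIO]\label{def:iio}
Suppose that $h$ and $h'$ differ only in the history of arm $k$, in values or in length, and that $p_k(h),p_k(h')<1$. Then
\[
\frac{p_i(h)}{1-p_k(h)}=\frac{p_i(h')}{1-p_k(h')}\qquad\text{for all }i\ne k.
\]
\end{definition}

Both conditions are due to \citet{nie}. Their version of Exploit compares histories by sample mean, and it implies the version above.

\paragraph{Example.}
Give each arm an index that depends only on its own history and is nondecreasing in its observations. Drawing the arm of largest index, with ties broken by label, satisfies both conditions. This covers Greedy and lil'~UCB. A softmax of such indices at a fixed temperature satisfies both conditions too. For $K=2$, IIO is vacuous, so $\epsilon$-Greedy, UCB1 and Gaussian Thompson Sampling are also covered.

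\paragraph{Joint bias.}
For random vectors, $Y\st Y'$ means that $\E F(Y)\le\E F(Y')$ for all bounded, continuous, nondecreasing $F$. By Strassen's theorem, this holds exactly when there is a coupling with $Y\le Y'$ almost surely \citep[Section~3.3]{muller}. To compare data sets of different sizes, we summarize each arm by a statistic whose law does not depend on the sample size.

\begin{definition}[Monotone pivot]\label{def:pivot}
Fix an arm. For $m\le n\le T$, let $Z_n\in\R^d$ be a function of $H_n$ and of auxiliary randomness, private to this arm and independent of everything else. We call $(Z_n)$ a \emph{monotone pivot} if for each $m\le n<T$ there is a random element $A_n$, possibly on an extension of the arm's probability space, such that conditionally on $A_n$:
\begin{enumerate}
\item[(a)] $(H_n,Z_n)$ lies almost surely in a chain of $\R^{n+d}$;
\item[(b)] $Z_{n+1}$ has the same law as $Z_n$.
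\end{enumerate}
\end{definition}

The selection rule need not be related to the pivot in any way. Proposition~\ref{prop:pivots} below shows that every distribution has a useful pivot.

\begin{theorem}\label{thm:main}
Suppose that the selection rule satisfies Exploit and IIO, and let $(Z^{(k)}_n)$ be a monotone pivot for each arm $k$. Then, for all $K$ and $T$,
\begin{equation}\label{eq:main}
\bigl(Z^{(1)}_{N_1},\dots,Z^{(K)}_{N_K}\bigr)\ \st\ \bigl(Z^{(1)}_m,\dots,Z^{(K)}_m\bigr).
\end{equation}
\end{theorem}

The components on the right are independent. Round-robin sampling gives equality in law, so the bound cannot be improved for any $F$.

\begin{proof}[Intuition behind the proof]
Reduce to finitely many equally likely outcomes. We then need a permutation of the outcomes that matches the final pivots of each outcome to larger initial pivots of another. Encode each draw of an arm by a matrix whose nonzero entries are the permitted matchings. Multiply these matrices over time and take tensor products over arms. Form a square matrix $\mathbf G$ by reading the row of each outcome at that outcome's own final counts. Any nonzero term of $\det\mathbf G$ is the permutation we need.

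To make $\mathbf G$ nonsingular, we show that Exploit and IIO let the rule be run by decreasing priorities, and we scale the matrices by powers given by those priorities. A null vector of $\mathbf G$ yields one vector for each allocation of the budget. The coordinate of an outcome vanishes at its true allocation. At a wrong allocation, one draw can be moved to an arm of higher priority, and the scaling makes the coordinate negligible. No coordinate can then be the largest, which is a contradiction. Tied priorities involve only two arms and need a second scaling. Appendix~\ref{app:proofs} gives the proof.
\renewcommand{\qedsymbol}{}
\end{proof}

\begin{proposition}\label{prop:pivots}
The following are monotone pivots.
\begin{enumerate}
\item[(i)] For any law, a uniformly random ordered subsample of size $m$ from $X_1,\dots,X_n$, taken without replacement.
\item[(ii)] For a Bernoulli law or a law with a log-concave density, the uniform variable
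\[
Z_n=F_n(S_n-)+V\bigl(F_n(S_n)-F_n(S_n-)\bigr).
\]
Here $S_n=X_1+\dots+X_n$ has distribution function $F_n$, and $V$ is an independent uniform variable on $[0,1]$.
\end{enumerate}
\end{proposition}

\section{QUANTITATIVE CHARACTERIZATION OF JOINT BIAS}

The corollaries in this section and the next assume Exploit and IIO.

\paragraph{Arbitrary distributions.}
Theorem~\ref{thm:main} and Proposition~\ref{prop:pivots}(i) compare the data directly with a nonadaptive sample.

\begin{corollary}\label{cor:free}
Choose $m$ collected observations at random from each arm. The resulting array is stochastically dominated by an array of $m$ independent draws from each arm. In particular, for every nondecreasing $F$ that is integrable under $\nu_1\otimes\dots\otimes\nu_K$,
\[
\E\Biggl[\frac1{N_1\cdots N_K}\sum_{i_1\le N_1}\cdots\sum_{i_K\le N_K}F\bigl(X^{(1)}_{i_1},\dots,X^{(K)}_{i_K}\bigr)\Biggr]\le\int F\,d(\nu_1\otimes\dots\otimes\nu_K).
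\]
\end{corollary}

The choice $F(x)=x_k$ gives the inequality $\E\overline X_k\le\mu_k$ of \citet{nie}. Other functions of one coordinate give, for these rules, the empirical distribution inequality of \citet{shin20}. Functions of several coordinates give joint statements. For instance, the plug-in estimate of $\E\max_kX^{(k)}_1$ is negatively biased, and nonnegative observations satisfy
\[
\E\prod_{k\in S}\overline X_k\le\prod_{k\in S}\mu_k\qquad\text{for every }S\subseteq[K].
\]

\paragraph{How many arms are underestimated.}
The second pivot controls the sample means themselves.

\begin{corollary}\label{cor:gauss}
\textup{(i)} If $\nu_k=\mathcal N(\mu_k,\sigma_k^2)$, the experiment can be coupled with independent standard normals $\xi_1,\dots,\xi_K$ so that, almost surely,
\[
\overline X_k\le\mu_k+\sigma_k\xi_k/\sqrt{N_k}\qquad\text{for all }k.
\]
\textup{(ii)} If every arm has a symmetric log-concave density, then
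\[
\mathrm{Binomial}(K,1/2)\ \st\ \#\{k:\overline X_k<\mu_k\}.
\]
\end{corollary}

\begin{proof}
Couple the final pivots of Proposition~\ref{prop:pivots}(ii) below independent uniforms. For (i), apply the normal quantile function. For (ii), a pivot below $1/2$ forces $\overline X_k<\mu_k$, by symmetry.
\end{proof}

The table below compares part (ii) with the simulations for five Gaussian arms in Table~1 of \citet{nie}. Each entry is the probability that at most $j$ arms are underestimated. The last two rows are cumulative sums of their reported frequencies.

\begin{center}
\begin{tabular}{|l|c|c|c|c|c|}\hline
 & $j=0$ & $j=1$ & $j=2$ & $j=3$ & $j=4$\\\hline
Upper bound & 0.031 & 0.188 & 0.500 & 0.813 & 0.969\\\hline
Greedy & 0.02 & 0.11 & 0.34 & 0.68 & 0.92\\\hline
lil' UCB & 0.01 & 0.06 & 0.27 & 0.63 & 0.93\\\hline
\end{tabular}
\end{center}

\paragraph{Analytic example without IIO.}
By Corollary~\ref{cor:gauss}(i), any $J$ given Gaussian arms are all overestimated with probability at most $2^{-J}$. The conditions known to control a single arm do not give this bound.

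\begin{proposition}\label{prop:counter}
For each $J\ge2$ there is an optimistic rule on $J+1$ standard normal arms that satisfies Exploit, under which each $\sqrt{N_k}\,\overline X_k$ is exactly standard normal and
\[
\Pr\bigl[\overline X_1>0,\dots,\overline X_J>0\bigr]=\tfrac12\bigl((5/8)^J+(3/8)^J\bigr)>2^{-J}.
\]
\end{proposition}

\begin{proof}
Draw each arm once, and then run one round for each $k\in[J]$. In that round, draw arm $k$ if an odd number of the arms in $[J]\setminus\{k\}$ had a negative first observation. Otherwise draw arm $J+1$. The selection of an arm never depends on its own observations. This gives Exploit, optimism and the marginal laws.

Let $s$ be the number of arms in $[J]$ with a negative first observation. If $s$ is odd, none of these arms is redrawn and the event fails. If $s$ is even, exactly these arms of $[J]$ are redrawn. Each then ends positive, independently, with probability $\Pr[X_1+X_2>0\mid X_1<0]=1/4$. The total is $2^{-J}\sum_{s\text{ even}}\binom Js4^{-s}$, which is the stated value.
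\end{proof}

\section{SIMULTANEOUS INFERENCE WITHOUT DEBIASING}

Consider Gaussian arms with known variances and null hypotheses $\mu_k\le\mu_k^0$. The usual $p$-values, computed as though the counts were fixed, are $\pi_k=1-\Phi\bigl(\sqrt{N_k}(\overline X_k-\mu_k^0)/\sigma_k\bigr)$.

\begin{corollary}
The $p$-values of the true null hypotheses jointly dominate independent uniforms. Moreover, for every $z$,
\[
\Pr\bigl[\mu_k\ge\overline X_k-z\sigma_k/\sqrt{N_k}\ \text{ for all }k\bigr]\ge\Phi(z)^K.
\]
\end{corollary}

\begin{proof}
In the coupling of Corollary~\ref{cor:gauss}(i), a true null has $\pi_k\ge1-\Phi(\xi_k)$. The displayed event contains $\{\max_k\xi_k\le z\}$.
\end{proof}

Take any test of an intersection of these nulls that has level $\alpha$ for independent uniform $p$-values, and whose rejection region is closed under lowering $p$-values. The corollary shows that it has level $\alpha$ on the adaptive data. Examples are the tests of Fisher, Stouffer, Simes and \v{S}id\'ak. The analyst needs no held-out data and no knowledge of the rule beyond Exploit and IIO.

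\section{DISCUSSION}

Under Exploit and IIO, every nondecreasing summary of the pivots is stochastically at most what independent nonadaptive experiments would produce. The theorem concerns a fixed horizon. It says nothing about differences between arms, which are not monotone summaries, and we do not characterize its equality cases.

IIO is a real restriction when $K\ge3$. In particular, $\epsilon$-Greedy then violates Definition~\ref{def:iio}, although Proposition~1 of \citet{nie} lists it. Given that arm $k$ is not drawn, the other arms are equally likely if $k$ is the leader, and not otherwise. We leave open whether \eqref{eq:main} holds for $\epsilon$-Greedy, UCB1 or Thompson Sampling with three or more arms.

\appendix
\section{Proofs of the main results}\label{app:proofs}

Lemma~\ref{lem:priority} describes the rules that satisfy Exploit and IIO. Lemma~\ref{lem:match} uses that description to prove a finite version of Theorem~\ref{thm:main}. The theorem then follows by approximation.

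\subsection{Selection rules and priorities}

\begin{lemma}\label{lem:priority}
Restrict the observations of each arm to a finite set. A rule satisfying Exploit and IIO can be implemented with a random seed, independent of the tables, so that the following holds for almost every seed. The counts are functions of the tables, and there are integer \emph{priorities} $M_{k,n}=M_{k,n}(H^{(k)}_n)$, $m\le n\le T$, such that for all $k\ne j$ and $m\le a,b\le T$:
\begin{enumerate}
\item[(R1)] $M_{k,n}$ is nondecreasing in $H_n^{(k)}$ and nonincreasing in $n$. No number is a possible priority of three different arms.
\item[(R2)] If $N_k>a$ and $N_j\le b$, then $M_{k,a}\ge M_{j,b}$.
\item[(R3)] Suppose that $N_k>a$ and $N_j\le b$ for some tables. Take any other tables in which $H^{(k)}_a$ is at least as large and $H^{(j)}_b$ is at most as large. For these tables it is impossible that $N_k\le a$ and $N_j>b$.
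\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: odds.} We start with two facts.
\begin{enumerate}
\item[(i)] If $h,h'$ agree on a set $S$ of arms and $p(h)|_S\ne0$, then $p(h')|_S=c\,p(h)|_S$ for some $c\ge0$.
\item[(ii)] Raising $h_k$ does not increase $p_j$ for $j\ne k$.
\end{enumerate}
For (i), change the histories outside $S$ one at a time. Suppose inductively that, on the arms not yet changed, the probability vector is a multiple of $p(h)$. The next arm to be changed has probability less than $1$, since either the multiple is zero or $S$ has positive mass. By IIO, changing it multiplies all other probabilities by a common factor, possibly zero. For (ii), Exploit shows that this factor is at most $1$, and that $p_k$ stays equal to $1$ if it was $1$.

An \emph{item} is an arm together with one of its finitely many histories of length between $m$ and $T$. From now on, profiles consist of items. An item is \emph{active} if it has positive probability in some profile. Any active items of distinct arms occur together in a profile in which their total probability is positive. To see this, take a profile in which the first has positive probability and insert the others. By (i), either the first keeps positive probability or all the mass lies on the inserted items.

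For active items $a,b$ of distinct arms, define $r(a,b)=p_a/p_b\in[0,\infty]$ using any profile that contains both and has $p_a+p_b>0$. By (i), the choice of profile does not matter. Write $a\to b$ if $r(a,b)>0$. At least one of $a\to b$ and $b\to a$ holds. We also have:
\begin{enumerate}
\item[(iii)] For active $a,b,c$ of three distinct arms, $a\to b\to c$ implies $a\to c$. If all six arrows hold, then $r(a,c)=r(a,b)r(b,c)$.
\item[(iv)] If $a$ is active and $a'\ge a$ belongs to the same arm, then $a'$ is active and $r(a',b)\ge r(a,b)$.
\end{enumerate}
For (iii), use a profile with $p_a+p_b+p_c>0$. If $a\to b\to c$, then $p_a=0$ would force $p_b=0$ and then $p_c=0$, so $p_a>0$. If all six arrows hold, all three probabilities are positive. Fact (iv) follows from Exploit and (ii).

\medskip\noindent\emph{Step 2: levels.} For active $a$, let $\mathrm{Out}(a)$ be the set of items reachable from $a$ by a walk with at least one arrow. Let $\mathrm{In}(a)$ be the set of items from which $a$ is so reachable. The \emph{level} of $a$ is
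\[
\ell(a)=|\mathrm{Out}(a)|-|\mathrm{In}(a)|.
\]
Give the inactive items of each arm a common level that is below all active levels and is used by no other arm. By (iv), $\ell$ is nondecreasing in the history.

If $a\to b$, then $\mathrm{Out}(a)\supseteq\mathrm{Out}(b)$ and $\mathrm{In}(a)\subseteq\mathrm{In}(b)$, so $\ell(a)\ge\ell(b)$. If the levels are equal, both inclusions are equalities. In that case $a\in\mathrm{In}(b)=\mathrm{In}(a)$, and hence $a\in\mathrm{Out}(a)=\mathrm{Out}(b)$. Three consequences follow. Items of distinct arms on one level are reachable from each other. Active items of distinct arms with $\ell(a)>\ell(b)$ have $r(a,b)=\infty$. Finally, only items on the top level of a profile can be drawn.

\medskip\noindent\emph{Step 3: weights.} Call a level \emph{crowded} if it contains items of at least three arms. We claim that $a\to b$ for any $a,b$ of distinct arms on a crowded level.

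By Step~2, some walk from $a$ to $b$ visits at least three arms. Take a shortest such walk. If it has two arrows, (iii) proves the claim, so suppose it has more. Some consecutive items $c_1,c_2,c_3$ belong to three distinct arms, and by (iii) we may skip $c_2$. By minimality, the walk therefore visits exactly three arms and visits the arm of $c_2$ only once. One of $c_1,c_3$ is interior to the walk; by symmetry, say $c_3$. Its successor $c_4$ must belong to the arm of $c_1$. So $c_3$ may be skipped too, and its arm is also visited only once. All other items belong to a single arm, so the walk is $c_1c_2c_3c_4$. Then $a$ and $b$ belong to the same arm, a contradiction.

On each crowded level, fix items $e_1,e_2,e_3$ of distinct arms. By (iii) they have positive weights with $r(e_i,e_j)=w(e_i)/w(e_j)$. For any other item $a$ on the level, put $w(a)=r(a,e_i)w(e_i)$, where $e_i$ is not in the arm of $a$. By (iii) this does not depend on $i$. Using an $e_i$ outside the arms of both $a$ and $b$ gives $r(a,b)=w(a)/w(b)$. By (iv), $w$ is nondecreasing in the history within the level.

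The rule therefore has the following form. If the top level of the profile is crowded, it draws among the top items in proportion to $w$. Otherwise there is a single top item, which is drawn, or there are two, which are drawn with odds $r$.

\medskip\noindent\emph{Step 4: clocks.} The seed consists of independent standard exponentials $E_{k,i}$, and an independent uniform for each pair of arms and pair of counts. Put $\ell^*_{k,n}=\min_{m\le i\le n}\ell(H_i^{(k)})$. If this level is crowded, let
\[
C_{k,n}=\sum_{m\le i\le n:\ \ell(H_i^{(k)})=\ell^*_{k,n}}\frac{E_{k,i}}{w(H_i^{(k)})},
\]
and otherwise let $C_{k,n}=0$. Order lexicographically the finitely many possible values of $(\ell^*_{k,n},-C_{k,n})$, over all arms and histories. Let $M_{k,n}$ be the rank in this order.

Raising the history either raises $\ell^*_{k,n}$, or leaves it fixed and can only remove or shrink terms of $C_{k,n}$. Increasing $n$ either lowers $\ell^*_{k,n}$, or leaves it fixed and can only add a term. Almost surely, different arms have no value in common on a crowded level. This proves (R1).

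In a \emph{duel} between two arms at given counts, the larger priority wins. A tie can occur only between active items, and it is settled with odds $r$ by thresholding the corresponding uniform. In each round, draw the arm that wins all its duels. Such an arm exists by (R1).

To check that this implements $p$, divide time into phases according to $\lambda=\max_k\ell^*_{k,n_k}$, where $n_k$ is the current count. An arm is not drawn again in a phase once its level falls below $\lambda$. So at the start of each phase every arm's current level equals its running minimum. In particular $\lambda$ is an active level, since every profile contains an active item.

If a draw takes an arm above level $\lambda$, that arm is the unique top item. It is drawn again, as $p$ requires: either $\lambda$ is crowded and its priority is unchanged, or it wins any tie with odds $\infty$. Now suppose no arm is above $\lambda$. If $\lambda$ is crowded, memorylessness of the exponentials gives probabilities proportional to $w$. If it is not crowded, the duel gives the odds $r$. All cases agree with Step~3.

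\medskip\noindent\emph{Step 5: (R2) and (R3).} If $N_k>a$ and $N_j\le b$, then arm $k$ at count $a$ beat arm $j$ at some count $i\le b$. Hence $M_{k,a}\ge M_{j,i}\ge M_{j,b}$, which is (R2).

The counts of $k$ and $j$ follow a lattice path from $(m,m)$ in which the winner of each duel between them advances. Until it leaves the box $[m,a]\times[m,b]$, this path depends only on $H_a^{(k)}$, $H_b^{(j)}$ and the seed. If $N_k>a$ and $N_j\le b$, it leaves by a step of $k$. If $N_k\le a$ and $N_j>b$, it leaves by a step of $j$. Were (R3) false, then at the last common point of the two paths, $k$ would win under the first tables and lose under the second. This contradicts (R1) and (iv).
\end{proof}

\subsection{The finite matching lemma}

For each arm let $\Omega_k$ be a finite set. Each point $\omega\in\Omega_k$ carries a table, with histories $H_n(\omega)$, and vectors $Z_{k,n}(\omega)$ for $m\le n\le T$. Assume the following.
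\begin{enumerate}
\item[(C)] For each $k$ and $m\le n<T$, the set $\Omega_k$ is partitioned into classes, on each of which the histories $H_n$ form a chain. If $h$ is a history in a class and $E$ is the set of points of that class with $H_n\ge h$, then some permutation $\pi$ of $E$ satisfies $Z_{k,n+1}(\omega)\le Z_{k,n}(\pi\omega)$ for all $\omega\in E$.
\end{enumerate}
Put $\Omega=\prod_k\Omega_k$ and $\Delta=\{n\in\mathbb Z^K:n_k\ge m,\ \sum_kn_k=T\}$.

\begin{lemma}\label{lem:match}
Assume \textup{(C)}, and let $N:\Omega\to\Delta$ satisfy \textup{(R1)--(R3)} for some priorities. Then there is a permutation $\tau$ of $\Omega$ with
\[
Z_{k,N_k(\omega)}(\omega_k)\le Z_{k,m}(\tau(\omega)_k)\qquad\text{for all }\omega\in\Omega\text{ and all }k.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the determinant.} Fix $k$ and $m\le n<T$. Choose a real matrix $g$, indexed by $\Omega_k$ and block diagonal over the classes, such that $g(\omega,\omega')=0$ unless $Z_{k,n+1}(\omega)\le Z_{k,n}(\omega')$. By (C), the principal minor on each set $E$ is a nonzero polynomial in the permitted entries. We choose the entries so that all these minors are nonzero.

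Order each class by decreasing history, grouping equal histories into blocks. Block Gaussian elimination gives
\[
g=(I+L)\,B\,(I+U),
\]
with $B$ invertible. The entries $L(\omega,\omega')$, $B(\omega,\omega')$ and $U(\omega,\omega')$ vanish unless $H_n(\omega)$ is, respectively, strictly below, equal to, or strictly above $H_n(\omega')$. Here ``strictly below'' means below and not equal.

Let $\rho(\omega)$ count the points of $\Omega_k$ whose history $H_n$ is strictly below that of $\omega$. Take a common parameter $x>0$ and a separate parameter $y_{k,n}>0$ for each $(k,n)$, and set
\[
D=\mathrm{diag}\bigl(x^{M_{k,n}(\omega)}\,y_{k,n}^{\rho(\omega)}\bigr).
\]
Since $D$ commutes with $B$,
\begin{equation}\label{eq:W}
W_{k,n}:=DgD=PD^2BQ,\qquad P=I+DLD^{-1},\quad Q=I+D^{-1}UD.
\end{equation}
By (R1), the entries of $P$ and $Q$ contain only nonpositive powers of $x$. As $x\to\infty$, they converge to unipotent matrices $\bar P,\bar Q$ that connect only points of equal priority. These limits tend to $I$ as $y_{k,n}\to\infty$.

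Put $G_{k,m}=I$ and $G_{k,n+1}=W_{k,n}G_{k,n}$. These matrices are invertible. By induction, $G_{k,n}(\omega,\omega')\ne0$ implies $Z_{k,n}(\omega)\le Z_{k,m}(\omega')$. Define a matrix indexed by $\Omega$ by
\[
\mathbf G(\omega,\omega')=\prod_kG_{k,N_k(\omega)}(\omega_k,\omega'_k).
\]
A nonzero term in the expansion of $\det\mathbf G$ gives the required $\tau$. It remains to find $x$ and $y=(y_{k,n})$ for which $\mathbf G$ is nonsingular.

\medskip\noindent\emph{Step 2: a limiting system.} Fix $y$, and suppose that $\mathbf G$ is singular for every $x$. Take a null vector $v\ne0$ and put $v_n=(\bigotimes_kG_{k,n_k})v$ for $n\in\Delta$. Then $v_{N(\omega)}(\omega)=0$ for all $\omega$. Normalize so that $\max_{n,\omega}|v_n(\omega)|=1$. Along a sequence $x\to\infty$, the family $(v_n)$ converges to a nonzero family $(u_n)$.

An \emph{edge} goes from $n\in\Delta$ to $n'=n+\mathbf e_k-\mathbf e_j\in\Delta$, where $k\ne j$. Given an edge, let the subscript $k$ stand for $(k,n_k)$ and the subscript $j$ for $(j,n_j-1)$. Omitting identity factors, we have $v_n=(W_k^{-1}\otimes W_j)v_{n'}$. By \eqref{eq:W}, this reads
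\begin{equation}\label{eq:edge}
(Q_k\otimes P_j^{-1})\,v_n=(D_k^{-2}\otimes D_j^2)\,(B_k^{-1}P_k^{-1}\otimes B_jQ_j)\,v_{n'}.
\end{equation}
Row $\omega$ of the right side is $O\bigl(x^{-2(M_k(\omega_k)-M_j(\omega_j))}\bigr)$. The matrix on the left has an invertible limit that is block diagonal over the values of $(M_k,M_j)$. We conclude that
\begin{equation}\label{eq:zero}
u_n(\omega)=0\quad\text{if }n=N(\omega),\text{ or if }M_{k,n_k}(\omega_k)>M_{j,n_j-1}(\omega_j)\text{ for some edge from }n.
\end{equation}

The \emph{tie set} of the edge is $\{\omega:M_{k,n_k}(\omega_k)=M_{j,n_j-1}(\omega_j)\}$. It does not change when the edge is reversed. In the limit, the rows of \eqref{eq:edge} in the tie set involve only coordinates in the tie set. They take the form
\begin{equation}\label{eq:tie}
\Theta\,u_n=\Psi\,u_{n'}\qquad\text{on the tie set}.
\end{equation}
The matrices $\Theta$ and $\Psi$ are invertible, and their entries are Laurent polynomials in the two parameters $y_{k,n_k}$ and $y_{j,n_j-1}$. As both parameters tend to infinity, $\Theta\to I$. The triangular forms of $\bar P_k^{-1}$ and $\bar Q_j$ also give
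\begin{equation}\label{eq:tri}
\Psi(\omega,\omega')\ne0\ \Longrightarrow\ H_{n_k}(\omega'_k)\ge H_{n_k}(\omega_k)\ \text{ and }\ H_{n_j-1}(\omega'_j)\le H_{n_j-1}(\omega_j).
\end{equation}
We will choose $y$ so that \eqref{eq:zero} and \eqref{eq:tie} force $u=0$.

\medskip\noindent\emph{Step 3: the system splits along lines.} Call $(n,\omega)$ \emph{free} if \eqref{eq:zero} does not apply to it. Take a free pair, any $k$ with $n_k<N_k(\omega)$, and any $j$ with $n_j>N_j(\omega)$. Then (R2) gives $M_{k,n_k}\ge M_{j,n_j-1}$, and freeness gives equality. No three arms share a priority, so $k$ and $j$ are unique. Thus $n$ and $N(\omega)$ lie on a line in $\Delta$ with direction $\mathbf e_k-\mathbf e_j$. We assign the free pair to this line. Note that $\omega$ lies in the tie set of the edge from $n$ toward $N(\omega)$.

Suppose that $\omega$ also lies in the tie set of an edge from $n$ to $n+\mathbf e_{k'}-\mathbf e_{j'}$. Then
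\[
M_{k,n_k}\le M_{j',n_{j'}-1}=M_{k',n_{k'}}\le M_{j,n_j-1}=M_{k,n_k}.
\]
Each inequality follows from freeness if its two arms differ, and from (R1) if they coincide. All four priorities are equal, so $\{k',j'\}=\{k,j\}$.

It follows that the equations \eqref{eq:tie} of an edge involve only those free pairs that are assigned to the line containing the edge. Orient each line and keep the equations of its forward edges. We obtain a separate homogeneous linear system for each line, whose unknowns are the values of $u$ at the free pairs of that line.

\medskip\noindent\emph{Step 4: one line.} List the points of a line as $n^0,\dots,n^t$, with $n^{s+1}=n^s+\mathbf e_k-\mathbf e_j$, and take any solution of its system. Let $\alpha_s$ be the maximum of $|u_{n^s}(\omega)|$ over the free pairs $(n^s,\omega)$ of the line. Let $\beta_s$ be the maximum over those for which $N(\omega)$ comes after $n^s$. Empty maxima are zero, so $\alpha_0=\beta_0$ and $\beta_t=0$.

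Write $\Theta_s,\Psi_s$ for the matrices of the edge from $n^s$ to $n^{s+1}$. In the $\ell^\infty$ operator norm, put
\[
\varepsilon_s=\|\Theta_s-I\|,\qquad c_s=\max\{1,\|\Psi_s\|,\|\Psi_s^{-1}\Theta_s\|\}.
\]
We claim that
\begin{equation}\label{eq:rec}
\alpha_{s+1}\le\max\{\beta_{s+1},\,c_s\alpha_s\},\qquad\beta_s\le\varepsilon_s\alpha_s+c_s\beta_{s+1}.
\end{equation}
For the first inequality, take a free pair $(n^{s+1},\omega)$ of the line that is not counted in $\beta_{s+1}$. Then $N(\omega)$ comes before $n^{s+1}$, so $\omega$ is in the tie set of this edge. On that set $u_{n^{s+1}}=\Psi_s^{-1}\Theta_su_{n^s}$.

For the second, take $\omega$ counted in $\beta_s$. It is in the tie set, and
\[
u_{n^s}(\omega)=\bigl((I-\Theta_s)u_{n^s}\bigr)(\omega)+\bigl(\Psi_su_{n^{s+1}}\bigr)(\omega).
\]
The first term is at most $\varepsilon_s\alpha_s$ in absolute value. Consider any $\omega'$ that contributes to the second term. The pair $(n^{s+1},\omega')$ is free, so $N(\omega')$ lies on the line and differs from $n^{s+1}$. We have $N_k(\omega)>n^s_k$ and $N_j(\omega)\le n^s_j-1$. By \eqref{eq:tri} and (R3), $N(\omega')$ is therefore none of $n^0,\dots,n^s$. So $\omega'$ is counted in $\beta_{s+1}$, which proves \eqref{eq:rec}.

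Put $\Gamma_s=c_0\cdots c_{s-1}$, with $\Gamma_0=1$, and $\beta=\max_s\Gamma_s\beta_s$. The first inequality in \eqref{eq:rec} gives $\alpha_s\le\Gamma_s\beta$ by induction. The second then gives
\[
\Gamma_s\beta_s\le\varepsilon_s\Gamma_s^2\beta+\Gamma_{s+1}\beta_{s+1},
\qquad\text{and hence}\qquad
\beta\le\beta\sum_{s<t}\varepsilon_s\Gamma_s^2.
\]
Different edges of the line use different parameters, and $\Gamma_s$ depends only on earlier edges. We can therefore choose the parameters edge by edge so that the last sum is less than $1$. Then $\beta=0$ and every $\alpha_s$ is zero.

\medskip\noindent\emph{Step 5: all lines at once.} By Step~4, the system of each line has full column rank for some $y$. It therefore has full column rank outside the zero set of a nonzero Laurent polynomial. There are finitely many lines, so one positive $y$ works for all of them. For this $y$, the nonzero family $u$ of Step~2 cannot exist. Hence $\mathbf G$ is nonsingular for some $x$.
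\end{proof}

\subsection{General distributions}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a bounded, continuous, nondecreasing $F$. We must compare its expectations on the two sides of \eqref{eq:main}.

\medskip\noindent\emph{Step 1: an inequality for one arm.} Let $\mathcal E\subseteq\R^n$ and $\mathcal U\subseteq\R^d$ be Borel upper sets. Given $A_n$, the events $\{H_n\in\mathcal E\}$ and $\{Z_n\in\mathcal U\}$ are upper subsets of a chain, so they are nested. The probability of their intersection is the smaller of their probabilities. Definition~\ref{def:pivot}(b) now gives
\begin{equation}\label{eq:fade}
\Pr[H_n\in\mathcal E,\ Z_{n+1}\in\mathcal U\mid A_n]\le\Pr[H_n\in\mathcal E,\ Z_n\in\mathcal U\mid A_n].
\end{equation}
From here on we use only \eqref{eq:fade} and the fact that $H_n$ lies in a chain given $A_n$. Both survive if all the $Z_n$ of an arm are passed through one nondecreasing map. Take finite-valued such maps converging pointwise to the identity. By continuity of $F$, we may assume that the $Z_n$ take finitely many values.

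\medskip\noindent\emph{Step 2: rounding the data seen by the rule.} For each table entry $X$, with law $\nu$ and quantile function $q$, take a new independent uniform $V'$ and put
\[
R=\nu((-\infty,X))+V'\,\nu(\{X\}).
\]
Then $R$ is uniform and $X=q(R)$ almost surely. Divide $[0,1]$ into $\kappa$ equal intervals. Let $\tilde X$ be the value of $q$ at the midpoint of the interval containing $R$. Run the rule on the entries $\tilde X$, but still compute the $Z_n$ from the entries $X$.

At fixed counts, each selection probability is a $[0,1]$-valued function of the $KT$ variables $R$. By Exploit and fact (ii) in the proof of Lemma~\ref{lem:priority}, it is nondecreasing after some coordinates are reflected. The $\kappa^{KT}$ grid cells split into at most $KT\kappa^{KT-1}$ diagonals. Along each diagonal, the oscillations on the open cells sum to at most $1$. Rounding therefore changes the selection probability by at most $KT/\kappa$ in $L^1$.

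Given the tables, each of the finitely many sequences of draws has a probability that is a product of such functions. So the expectation of $F$ under the rounded rule converges to the original expectation as $\kappa\to\infty$. It suffices to treat a fixed $\kappa$ and to condition on all the $V'$. Each $\tilde X$ is then a nondecreasing finite-valued function of $X$.

\medskip\noindent\emph{Step 3: equally likely outcomes.} Let $\tilde H_n$ be the rounded history of an arm, and let $\mathcal C_n$ be the support of its conditional law given $A_n$. This is a random finite chain that contains $\tilde H_n$. Averaging \eqref{eq:fade} gives
\begin{equation}\label{eq:poly}
\Pr[\mathcal C_n=\mathcal C,\ \tilde H_n\ge h,\ Z_{n+1}\in\mathcal U]\le\Pr[\mathcal C_n=\mathcal C,\ \tilde H_n\ge h,\ Z_n\in\mathcal U]
\end{equation}
for every chain $\mathcal C$, every $h\in\mathcal C$ and every upper set $\mathcal U$.

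The \emph{record} of an arm consists of its rounded table, its chains $\mathcal C_n$ and its values $Z_n$. The $K$ records are independent and take finitely many values. On the support of a record, \eqref{eq:poly} is a finite system of linear inequalities with integer coefficients. The laws satisfying it form a rational polytope, in which rational points are dense. Both expectations of $F$ are continuous in the laws of the records, so we may assume that these laws are rational.

Record $k$ is then a function on a finite set $\Omega_k$ with the uniform law. Take the level sets of $\mathcal C_n$ as the classes. For a set $E$ as in (C) and any $E'\subseteq E$, apply \eqref{eq:poly} to the upper set generated by $Z_{n+1}(E')$. It shows that at least $|E'|$ points $\omega'\in E$ satisfy $Z_n(\omega')\ge Z_{n+1}(\omega)$ for some $\omega\in E'$. Hall's marriage theorem now gives (C).

Fix a seed as in Lemma~\ref{lem:priority}, and let $\tau$ be the permutation from Lemma~\ref{lem:match}. Since $F$ is nondecreasing,
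\[
\sum_{\omega\in\Omega}F\bigl((Z_{k,N_k(\omega)}(\omega_k))_k\bigr)
\le\sum_{\omega\in\Omega}F\bigl((Z_{k,m}(\tau(\omega)_k))_k\bigr)
=\sum_{\omega\in\Omega}F\bigl((Z_{k,m}(\omega_k))_k\bigr).
\]
Divide by $|\Omega|$ and average over the seed.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pivots}]
(i) We use reservoir sampling \citep{vitter}. Let $J_m$ be a uniformly random ordering of $[m]$. With probability $m/(n+1)$, obtain $J_{n+1}$ by replacing a uniformly chosen entry of $J_n$ with $n+1$. Otherwise put $J_{n+1}=J_n$. Then $J_n$ is a uniform $m$-tuple of distinct indices in $[n]$, and we set $Z_n=(X_i)_{i\in J_n}$.

Let $A_n$ record $J_n$, $J_{n+1}$ and all of $X_1,\dots,X_n$ except the entry being replaced, if there is one. If there is none, then $H_n$ and $Z_n=Z_{n+1}$ are constant given $A_n$. If $X_i$ is replaced, then $(H_n,Z_n)$ is a nondecreasing function of the single variable $X_i$. Moreover $Z_{n+1}$ arises from $Z_n$ by substituting $X_{n+1}$, which has the same law as $X_i$. This gives (a) and (b).

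(ii) We first find a random nondecreasing curve $s\mapsto A_n(s)\in\R^n$ such that $A_n(s)$ has the law of $H_n$ given $S_n=s$. For a Bernoulli law, switch the coordinates from $0$ to $1$ in a uniformly random order. For a Gaussian law, add $s/n$ to each residual $X_i-S_n/n$.

For a general log-concave density, we use two published results. \citet{efron} proved that the law of independent variables with log-concave densities, given that their sum is $s$, is stochastically nondecreasing in $s$. \citet{kamae} proved that a stochastically nondecreasing one-parameter family of laws on $\R^n$ is the family of marginals of a nondecreasing process. The resulting curve is continuous, because its coordinates are nondecreasing and sum to $s$.

On an extension of the probability space we may thus write $H_n=A_n(S_n)$, with $A_n$ independent of $(S_n,X_{n+1},V)$. Almost surely, $S_n$ is the quantile function of $F_n$ evaluated at $Z_n$. Given $A_n$, the history $H_n$ is therefore a nondecreasing function of $Z_n$, which is (a). Both $Z_n$ and $Z_{n+1}$ are uniform and independent of $A_n$, which is (b).
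\end{proof}

\end{document}
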